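# SHORT PROXIMAL STEPS FOR COHYPOMONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact, unrelaxed proximal point algorithm converges weakly for maximal $\rho$-cohypomonotone operators with a common zero when its parameters satisfy $\inf\gamma_n>2\rho$. We determine how far this condition can be weakened in two settings. In the first, there is one operator and a periodic schedule in which $p$ steps longer than $2\rho$ are followed by a run of steps in $]\rho,2\rho[$. Let $K$ be the product of $\rho/(\gamma_n-\rho)$ over that run. For parameters that are bounded and bounded away from $2\rho$, the value of $p$ needed to guarantee convergence has order $K^2$, whereas order $\log K$ suffices for linear operators. The lower bound comes from an example in $\ell^2$. In the second, the parameters are independent and identically distributed in a compact subset of $]\rho,+\infty[$. Almost sure weak convergence for all countable families, with each operator activated at bounded intervals, then holds if and only if $\mathsf E[\rho^2/(\gamma_1-\rho)^2]\le1$ and $\gamma_1$ is not almost surely $2\rho$.

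**Key words.** cohypomonotone operator, common zero problem, lower bound, proximal point method, random parameters, weak convergence

**AMS subject classifications.** 47H04, 47J25, 65K10, 90C26

## 1. Introduction

Let $\mathcal H\ne\{0\}$ be a separable real Hilbert space and let $\rho>0$. For a maximal monotone operator with a zero, the proximal point algorithm converges weakly whenever its parameters are bounded away from $0$ [15]. Pennanen [14] showed that monotonicity can be replaced by $\rho$-cohypomonotonicity (see Definition 2.1) if their infimum exceeds $2\rho$. Inexact versions followed in [12], and Combettes and Pennanen [7] treated relaxations, errors, and countable families of operators. We study the exact, unrelaxed form of their method.

**Algorithm 1.1.** *Given a countable family $(A_i)_{i\in I}$ of set-valued operators on $\mathcal H$, a control $\mathrm i\colon\{1,2,\dots\}\to I$, parameters $(\gamma_n)_{n\ge1}$ in $]\rho,+\infty[$, and $x_0\in\mathcal H$, find $x_n$ such that*
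$$(\forall n\ge1)\quad a_n=\frac{x_{n-1}-x_n}{\gamma_n}\in A_{\mathrm i(n)}x_n. \tag{1.1}$$

We call the problem *admissible* if every $A_i$ is maximal $\rho$-cohypomonotone, $S=\bigcap_{i\in I}A_i^{-1}(0)\neq\varnothing$, and each $i\in I$ occurs among any $M_i$ consecutive values of the control, for some integer $M_i$. The global case of [7, Theorem 3.1] contains the following result.

**Theorem 1.2.** *If the problem is admissible and $\inf_n\gamma_n>2\rho$, then every orbit of Algorithm 1.1 converges weakly to a point in $S$.*

Throughout, we set
$$t_n=\frac{\gamma_n-\rho}{\rho}>0, \tag{1.2}$$
and we call step $n$ *long* if $t_n\ge1$ and *short* if $t_n<1$.

*Remark* 1.3. No parameter $\gamma\le\rho$ can be allowed, since $A=-\mathrm{Id}/\gamma$ is then maximal $\rho$-cohypomonotone and $\mathrm{Id}+\gamma A=0$. Moreover, the operator $A=-\mathrm{Id}/\rho$ produces $x_n=(-1)^nx_0/(t_1\cdots t_n)$. Convergence for all admissible problems therefore requires $t_1\cdots t_n\to+\infty$.

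For constant parameters the threshold $2\rho$ is thus optimal; see [9, 10] for tightness results of this type and [3] for the underlying averagedness of the resolvent. For variable parameters there is a wide gap between Theorem 1.2 and Remark 1.3. The convergence theorems known to us constrain each step separately, while the scalar example constrains only a product. In smooth convex minimization, individually unstable gradient steps can be offset by other steps [1, 11]. We ask whether short proximal steps can be offset too, and at what cost.

Section 2 contains three resolvent inequalities. In section 3 we show that, for one operator, long steps do compensate for short ones. Our main example shows that the compensation can require exponentially more long steps than it does for linear operators, and it matches the sufficient condition up to a factor depending only on bounds on the parameters. In section 4 we return to countable families and find the exact condition for independent, identically distributed parameters with compact range.

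We write $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$. The graph of $A$ is $\operatorname{gph}A$, weak convergence is denoted by $\rightharpoonup$, and $B(z;\eta)$ is a closed ball.

## 2. Resolvents of cohypomonotone operators

**Definition 2.1.** *An operator $A\colon\mathcal H\rightrightarrows\mathcal H$ is* [maximal] $\rho$-cohypomonotone *if the operator $C$ with graph $\{(x+\rho a,a)\mid a\in Ax\}$ is* [maximal] *monotone.*

Monotonicity of $C$ means that
$$\langle x-x',a-a'\rangle+\rho\|a-a'\|^2\ge0 \tag{2.1}$$
for all $(x,a)$ and $(x',a')$ in $\operatorname{gph}A$. The passage from $A$ to $C$ is that of [7, Lemma 2.4]. Standard facts on monotone operators [2, Chapters 20, 21, and 23], applied to $C$, give the following.

- Every subset of $\mathcal H^2$ on which (2.1) holds lies in the graph of a maximal $\rho$-cohypomonotone operator.
- A $\rho$-cohypomonotone operator $A$ is maximal if and only if $\mathrm{Id}+2\rho A$ is surjective. In that case $J_{\gamma A}x$ is a single point for all $\gamma>\rho$ and $x\in\mathcal H$, and it depends continuously on $(\gamma,x)$.
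- If $A$ is maximal, $a_n\in Ax_n$, $x_n\rightharpoonup x$, and $a_n\to0$, then $0\in Ax$.

We also use Opial's argument in the following form. A bounded sequence converges weakly if its weak cluster points lie in $S$ and $\|x_n-z\|^2-\|x_n-z'\|^2$ converges for all $z,z'\in S$.

**Lemma 2.2.** *Let $A$ be maximal $\rho$-cohypomonotone, let $0\in Az$, $x\in\mathcal H$, $t>0$, and $\gamma=\rho(1+t)$. Set $x'=J_{\gamma A}x$, $a=(x-x')/\gamma$, and $r_A(x)=\|x-J_{2\rho A}x\|/2$. Then the following hold:*

(i) $\|x'-z\|^2\le\|x-z\|^2-\rho^2(t^2-1)\|a\|^2$ *and* $\rho t\|a\|\le\|x-z\|$.

(ii) $\min\{1,t\}\|a\|\le\|b\|$ *for every* $b\in Ax$.

(iii) $\|x'-z\|^2\le\|x-z\|^2-(1-t^{-2})r_A(x)^2$ *and* $\rho\min\{1,t\}\|a\|\le r_A(x)$.

*Proof.* (i) By (2.1), $\langle x'-z,a\rangle\ge-\rho\|a\|^2$. Since $x=x'+\gamma a$, we get $\|x-z\|^2\ge\|x'-z\|^2+\gamma(\gamma-2\rho)\|a\|^2$ and $\langle x-z,a\rangle\ge\rho t\|a\|^2$.

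(ii) For $(x',a)$ and $(x,b)$, (2.1) reads $\langle a-b,ta+b\rangle\le0$. Hence
$$t\|a\|^2-|1-t|\,\|a\|\,\|b\|-\|b\|^2\le0.$$
The left-hand side equals $(t\|a\|+\|b\|)(\|a\|-\|b\|)$ if $t\ge1$, and $(t\|a\|-\|b\|)(\|a\|+\|b\|)$ if $t\le1$.

(iii) Set $b=(x-J_{2\rho A}x)/(2\rho)$, so that $r_A(x)=\rho\|b\|$. For $(x',a)$ and $(J_{2\rho A}x,b)$, (2.1) reads $\langle a-b,ta-b\rangle\le0$. By Cauchy–Schwarz, $(\|a\|-\|b\|)(t\|a\|-\|b\|)\le0$. Thus $\|b\|$ lies between $\|a\|$ and $t\|a\|$, which proves the second claim. It also shows that $1-t^{-2}$ and $t^2\|a\|^2-\|b\|^2$ have a nonnegative product, i.e., $(t^2-1)\|a\|^2\ge(1-t^{-2})\|b\|^2$. Now apply (i). ∎

Item (ii) extends to short steps the familiar decrease of the proximal residual [5, 10].

## 3. Deterministic parameters

In this section there is a single operator $A$. In the next theorem, $W_n$ is a reserve which long steps increase additively and short steps reduce multiplicatively.

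**Theorem 3.1.** *Let $A$ be maximal $\rho$-cohypomonotone with $S=A^{-1}(0)\ne\varnothing$. Suppose that there exist $\varepsilon>0$ and $(W_n)_{n\ge1}$ in $[1,+\infty[$ such that*
$$(\forall n\ge2)\quad W_n+\varepsilon\le\min\{W_{n-1}+t_n^2-1,\;t_n^2W_{n-1}\}. \tag{3.1}$$
*Then every orbit of Algorithm 1.1 converges weakly to a point in $S$, and*
$$(\forall z\in S)\quad\sup_n\|x_n-z\|^2\le\max\{1,W_1/t_1^2\}\,\|x_0-z\|^2. \tag{3.2}$$

*Proof.* For $z\in S$, set $V_n(z)=\|x_n-z\|^2+\rho^2(W_n-1)\|a_n\|^2$. Condition (3.1) says that $W_n+\varepsilon-t_n^2\le\min\{1,t_n^2\}(W_{n-1}-1)$. Since $a_{n-1}\in Ax_{n-1}$ for $n\ge2$, Lemma 2.2(i)–(ii) gives
$$V_n(z)+\varepsilon\rho^2\|a_n\|^2\le\|x_{n-1}-z\|^2+\rho^2(W_n+\varepsilon-t_n^2)\|a_n\|^2\le V_{n-1}(z).$$
By Lemma 2.2(i), $V_1(z)$ is at most the right-hand side of (3.2). Hence (3.2) holds, $V_n(z)$ converges, and $a_n\to0$. In particular, all weak cluster points of $(x_n)$ lie in $S$. Since $\|x_n-z\|^2-\|x_n-z'\|^2=V_n(z)-V_n(z')$, Opial's argument applies. ∎

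The choice $W_n\equiv1$ recovers Theorem 1.2 for one operator. For linear operators and periodic schedules, much less than (3.1) is needed.

**Proposition 3.2.** *Let $(\gamma_n)$ have period $N$. The orbits of Algorithm 1.1 converge strongly to a zero for every maximal $\rho$-cohypomonotone operator with linear graph if and only if $P=t_1\cdots t_N>1$.*

*Proof.* Necessity follows from Remark 1.3. Suppose that $P>1$. By Lemma 2.2(i), $R=J_{2\rho A}$ is a linear operator of norm at most $1$. In the notation of that lemma, $\xi=x'+2\rho a$ satisfies $R\xi=x'$ and $2x=(1+t)\xi+(1-t)R\xi$. Therefore
$$J_{\gamma A}=f_t(R),\quad\text{where}\quad f_t(\zeta)=\frac{2\zeta}{1+t+(1-t)\zeta}.$$
If $|\zeta|=1$ and $u=|1-\zeta|^2/4\in[0,1]$, then $|f_t(\zeta)|^{-2}=1-u+ut^2\ge t^{2u}$. Thus $F=f_{t_1}\cdots f_{t_N}$ satisfies $|F(\zeta)|\le P^{-u}$.

Von Neumann's inequality [16] states that $\|f(R)\|\le\max_{|\zeta|=1}|f(\zeta)|$ for rational $f$ without poles in the closed unit disk. It yields $\|F(R)^k\|\le1$ and $\|F(R)^k(\mathrm{Id}-R)\|\to0$. Hence $F(R)^k\to0$ pointwise on $\overline{\operatorname{ran}}(\mathrm{Id}-R)$. On the orthogonal complement $\ker(\mathrm{Id}-R)=A^{-1}(0)$, every $f_t(R)$ is the identity. So $(x_{kN})_k$ converges to a zero, and by continuity so does the whole orbit. ∎

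We now come to the main result. Part (ii) shows that, for nonlinear operators, the merely additive growth in (3.1) has the correct order.

**Theorem 3.3.** *Let $p,q\ge1$ and $N=p+q$. Suppose that $(\gamma_n)$ has period $N$, that steps $1,\dots,p$ are long, and that steps $p+1,\dots,N$ are short. Set*
$$K=\frac1{t_{p+1}\cdots t_N}\quad\text{and}\quad L=1+\sum_{n=1}^p(t_n^2-1).$$

(i) *If $K^2<L$, then for every maximal $\rho$-cohypomonotone operator with a zero, every orbit of Algorithm 1.1 converges weakly to a zero.*

(ii) *Let $\delta\in\,]0,1/4]$. Suppose that $\gamma_n\le\rho/(2\delta)$ for the long steps, that $\gamma_n\le(2-\delta)\rho$ for the short steps, and that*
$$K^2\ge1600\,\delta^{-10}p. \tag{3.3}$$
*Then there is a maximal $\rho$-cohypomonotone operator $A$ on $\ell^2$ such that $0\in A0$ and every neighborhood of $0$ contains the initial point of an unbounded orbit.*

*Proof.* (i) Choose $W_0>1$ such that $(W_0+L-1)/K^2>W_0$. Starting from $W_0$, run (3.1) with equality and $\varepsilon=0$ for $1\le n\le N$. The terms rise to $W_0+L-1$ and then fall to $(W_0+L-1)/K^2$. By continuity, for small $\varepsilon>0$ they remain above $1$ and end above $W_0$. Replace $W_N$ by $W_0$, extend periodically, and apply Theorem 3.1.

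(ii) The orbit is assembled from copies of one building block. In it, a vector of norm about $1$, the *carrier*, travels during the long steps with a residual of order $p^{-1/2}$ and then stops. Stopping creates enough slack in (2.1) to displace a scalar coordinate by an amount of order $p^{-1/2}$. The short steps amplify this displacement by a factor of order $K$. That creates enough slack to launch a carrier twice as large in an orthogonal space.

*Step* 1: *Reduction to one block.* Replacing $A$ by $\rho A$ and $\gamma_n$ by $\gamma_n/\rho$, we assume that $\rho=1$. If $t_1\cdots t_N<1$, Remark 1.3 provides the example. Otherwise, since the long steps come first,
$$(\forall n\ge1)\quad t_1\cdots t_n\ge1. \tag{3.4}$$
Then $1/\delta<K\le(2\delta)^{-p}$, so $p\ge2$. Extend the parameters periodically to $\mathbb Z$. Set $\nu=0$ if $t_N\ge\delta$, set $\nu=1$ otherwise, and let $\nu'=\nu+N$. If $\nu=0$, then $K>1/\delta$ forces $q\ge2$. Writing $K_n=1/(t_{p+1}\cdots t_n)$ and $K_p=1$, we have in both cases
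$$\nu<p<\nu'-1\le N\quad\text{and}\quad K_{\nu'-1}\ge\delta K. \tag{3.5}$$

For a sequence $z=(z_n)_{n\in\mathbb Z}$ in a Hilbert space, put $\dot z_n=(z_{n-1}-z_n)/\gamma_n$ and
$$Q_z(n,m)=\langle z_n-z_m,\dot z_n-\dot z_m\rangle+\|\dot z_n-\dot z_m\|^2.$$
Let $\chi_j(n,m)$ be $1$ if $j\in\{n,m\}$ and $0$ otherwise. We shall construct a bounded nonzero sequence $z$ in $\mathcal G=L^2(\mathbb R)\oplus\mathbb R$, vanishing for $n<0$, such that
$$(\forall n\ne m)\quad Q_z(n,m)\ge8\chi_{\nu'}(n,m)-2\chi_\nu(n,m). \tag{3.6}$$

Suppose that this is done. Define $x_n=(2^kz_{n-kN})_{k\in\mathbb Z}$. This is a point of $\ell^2(\mathbb Z;\mathcal G)\cong\ell^2$, because $z$ is bounded and the components vanish for large $k$. For $n\ne m$,
$$Q_x(n,m)\ge\sum_{k\in\mathbb Z}4^k\big(8\chi_{\nu+(k+1)N}(n,m)-2\chi_{\nu+kN}(n,m)\big)=0.$$
Moreover, $\|x_{n+N}\|=2\|x_n\|$ and $\|\dot x_{n+N}\|=2\|\dot x_n\|$. Thus $(x_n,\dot x_n)\to(0,0)$ as $n\to-\infty$, and (2.1) holds on $\{(x_n,\dot x_n)\}_{n\in\mathbb Z}\cup\{(0,0)\}$. Let $A$ be a maximal $1$-cohypomonotone extension of this set. Its resolvents are single-valued, so the orbit starting at $x_{-kN}$ is $(x_{n-kN})_{n\ge0}$. This orbit is unbounded, and $x_{-kN}\to0$ as $k\to+\infty$.

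It remains to construct $z_n=(w_n,u_n)$.

*Step* 2: *The carrier.* We adapt the Gaussian orbit of Bauschke and Tung [4] to variable parameters and make it stop. The unit vectors $e(\theta)\colon r\mapsto(2/\pi)^{1/4}\exp(-(r-\theta)^2)$ in $L^2(\mathbb R)$ satisfy $\langle e(\theta),e(\theta')\rangle=\exp(-(\theta-\theta')^2/2)$. Define speeds
$$\omega_n=\frac{\delta}{\sqrt{p+n}}\ \ (\nu<n<p),\qquad\omega_p=\frac{2\delta}{7\sqrt p},\qquad\omega_n=0\ \ (n>p).$$
Set $\theta_\nu=0$, $R_\nu=1$, and, for $n>\nu$,
$$d_n=\gamma_n\omega_n,\qquad\theta_n=\theta_{n-1}+d_n,\qquad R_n=R_{n-1}\exp(-d_n^2/2).$$
Let $w_n=R_ne(\theta_n)$ for $n\ge\nu$ and $w_n=0$ for $n<\nu$. At most $p$ of the $d_n$ are nonzero, and $d_n\le1/(2\sqrt p)$. Hence $7/8\le R_n\le1$.

For $n>\nu$ and $\theta\in\mathbb R$, direct computation gives
$$\langle\dot w_n,e(\theta)\rangle=\frac{R_n}{\gamma_n}\exp\Big(-\frac{(\theta_n-\theta)^2}{2}\Big)\big(\exp(d_n(\theta_n-\theta))-1\big). \tag{3.7}$$
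In particular, $\langle\dot w_n,w_n\rangle=0$. We claim that
$$(\forall n,m\ne\nu)\quad\langle w_n-w_m,\dot w_n-\dot w_m\rangle\ge0. \tag{3.8}$$
If one index is less than $\nu$, the product is $0$. If $\nu<m<n$ and $\vartheta=\theta_n-\theta_m$, then by (3.7) the product equals
$$R_nR_m\exp(-\vartheta^2/2)\left(\frac{1-\exp(-d_m\vartheta)}{\gamma_m}-\frac{\exp(d_n\vartheta)-1}{\gamma_n}\right).$$
This is nonnegative if $n>p$, since $d_n=0$. Let $n\le p$. For $m<k\le n$ we have $1/\omega_k-1/\omega_{k-1}\ge\omega_k/(2\delta^2)$. Indeed, $\sqrt j-\sqrt{j-1}\ge1/(2\sqrt j)$, and $\omega_p\le\delta/\sqrt{2p}$ covers the case $k=p$. Summing and using $\gamma_k\le1/(2\delta)$, we obtain
$$1/\omega_n-1/\omega_m\ge\vartheta/\delta\ge(\gamma_n+\gamma_m)\vartheta.$$
In particular, $d_n\vartheta<1$. Since $\exp(s)-1\le s/(1-s)$ on $[0,1[$ and $1-\exp(-s)\ge s/(1+s)$ on $[0,+\infty[$,
$$\frac{\exp(d_n\vartheta)-1}{\gamma_n}\le\frac{\vartheta}{1/\omega_n-\gamma_n\vartheta}\le\frac{\vartheta}{1/\omega_m+\gamma_m\vartheta}\le\frac{1-\exp(-d_m\vartheta)}{\gamma_m}.$$
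This proves (3.8).

For $n>\nu$, orthogonality gives $\gamma_n^2\|\dot w_n\|^2=R_{n-1}^2-R_n^2$, whence $7\omega_n/8\le\|\dot w_n\|\le\omega_n$. In units of $\delta/\sqrt p$, the norm of $\dot w_p$ thus lies in $[1/4,2/7]$. For $m\notin\{\nu,p\}$, the norm of $\dot w_m$ is either $0$ or at least $7/(8\sqrt2)>3/5$. Therefore $\|\dot w_p-\dot w_m\|\ge\delta/(4\sqrt p)$. We also always have $Q_w(n,m)\ge-\|w_n-w_m\|^2/4\ge-1$. Altogether, for $n\ne m$,
$$Q_w(n,m)\ge\begin{cases}\dfrac{\delta^2}{16p}\,\chi_p(n,m)&\text{if }\nu\notin\{n,m\},\\[2mm]-1&\text{otherwise.}\end{cases} \tag{3.9}$$

*Step* 3: *The scalar coordinate.* For a real sequence $(u_n)$, write $c_n=\dot u_n$ and $y_n=u_n+c_n$. Then
$$u_{n-1}=y_n+t_nc_n,\qquad u_n=y_n-c_n,\qquad Q_u(n,m)=(y_n-y_m)(c_n-c_m). \tag{3.10}$$
Set $\eta=\delta^2/(8\sqrt p)$ and $H=4\eta/\delta$. Let $u_n=0$ for $n<p$ and $u_p=\eta$. Thus $c_p=-\eta/\gamma_p$ and $y_p=\eta-\eta/\gamma_p\in\,]0,\eta[$.

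Let $G$ be the subdifferential of $c\mapsto y_p\max\{|c|-H,0\}$. For $n>p$ with $n\ne\nu'$, let $(c_n,y_n)$ be the unique point of $\operatorname{gph}G$ such that $y_n+t_nc_n=u_{n-1}$. At the remaining index, set
$$c_{\nu'}=\begin{cases}u_{\nu'-1}&\text{if }\nu=0,\\u_{\nu'-1}/\gamma_1&\text{if }\nu=1.\end{cases} \tag{3.11}$$
Together with (3.10), this defines $(u_n)_{n\in\mathbb Z}$. We have $|y_n|\le\eta$ for $n\ne\nu'$, and $(c_n,y_n)\in\operatorname{gph}G$ for $n\notin\{p,\nu'\}$. On $\operatorname{gph}G$, the number $y$ lies between $0$ and $c$, so
$$(\forall n\notin\{p,\nu'\})\quad|u_n|\le|c_n|\le|u_{n-1}|/t_n. \tag{3.12}$$

Take $(c,y)\in\operatorname{gph}G$. If $|c|>H$, then $y=y_p\operatorname{sign}c$ and $(y-y_p)(c-c_p)\ge0$. Otherwise this product is at least $-2\eta(H+\eta)\ge-10\eta^2/\delta\ge-\delta^2/(16p)$. Since $G$ is monotone,
$$(\forall n,m\ne\nu')\quad Q_u(n,m)\ge-\frac{\delta^2}{16p}\,\chi_p(n,m). \tag{3.13}$$

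*Step* 4: *Amplification.* For $p<n<\nu'$ we have $t_n\le1-\delta$ and, by (3.10),
$$|c_{n-1}|\le t_n|c_n|+2\eta. \tag{3.14}$$
We claim that $|c_n|\ge\delta\eta K_n$ in this range. Until $|c_n|$ first reaches $H$, we have $y_n=0$ and $|c_n|=|u_n|=\eta K_n$. If $j<\nu'$ is the first index with $|c_j|\ge H$, then
$$t_j|c_j|\ge\eta K_{j-1}-y_p\ge(\eta-y_p)K_{j-1}\ge2\delta\eta K_{j-1}.$$
For $j<n<\nu'$, (3.14) gives $t_n(|c_n|-H/2)\ge|c_{n-1}|-H/2$. Hence $|c_n|\ge(|c_j|/2)K_n/K_j\ge\delta\eta K_n$, as claimed.

Put $h=|u_{\nu'-1}|$. By (3.3) and (3.5),
$$\delta h\ge\delta(|c_{\nu'-1}|-\eta)\ge\frac{\delta^5K}{8\sqrt p}-1\ge4. \tag{3.15}$$

*Step* 5: *The slack at $\nu'$.* Let $\sigma=\operatorname{sign}u_{\nu'-1}$. By (3.10), $\sigma c_{\nu'-1}\le\eta-h<0$ and $|c_{\nu'-1}|\le h+\eta$. Backward induction in (3.14) gives $|c_m|\le t_{\nu'-1}h+3\eta/\delta$ for $p\le m\le\nu'-2$. As $3\eta/\delta\le1$,
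$$(\forall m<\nu')\quad\sigma c_m\le t_{\nu'-1}h+1. \tag{3.16}$$
There are two cases.

- If $\nu=0$, then $\sigma c_{\nu'}=h$, $\sigma y_{\nu'}=(1-t_N)h\ge\delta h$, and $t_{\nu'-1}\le1-\delta$. For $m>\nu'=N$, (3.4) and (3.12) give $|c_m|\le|u_N|=t_Nh\le(1-\delta)h$.
- If $\nu=1$, then $\sigma c_{\nu'}=\sigma y_{\nu'}=h/\gamma_1\ge2\delta h$ and $t_{\nu'-1}<\delta$. Moreover, $u_{\nu'}=0$, so $c_m=0$ for $m>\nu'$.

In both cases $(u_n)$ is bounded. By (3.15) and (3.16), for every $m\ne\nu'$ both $\sigma(c_{\nu'}-c_m)$ and $\sigma(y_{\nu'}-y_m)$ are at least $\delta h-1\ge3$. Therefore
$$(\forall m\ne\nu')\quad Q_u(\nu',m)\ge9. \tag{3.17}$$
Since $Q_z=Q_w+Q_u$, inequalities (3.9), (3.13), and (3.17) yield (3.6). ∎

*Remark* 3.4.

(i) Suppose that the bounds on $\gamma_n$ in Theorem 3.3(ii) hold and that the long steps are at least $(2+\delta)\rho$. Then $L>2\delta p$. Convergence is thus guaranteed when $p\ge K^2/(2\delta)$ and fails for some operator when $p\le\delta^{10}K^2/1600$. For linear operators, $p>\log K/\log(1+\delta)$ suffices. We have not optimized the constants.

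(ii) If $p=1$, Theorem 3.3(i) and Remark 1.3 give the exact criterion $t_1\cdots t_N>1$. For one long and one short step it reads $1/\gamma_1+1/\gamma_2<1/\rho$.

(iii) Take long steps $3\rho$ and short steps $3\rho/2$. Linear operators require $p>q$, while general operators require $p$ of order $4^q$. The order of the steps therefore matters. The pattern long, long, short always converges, but the same steps grouped as $2q$ long followed by $q$ short can diverge when $q$ is large.

(iv) With two operators and an arbitrary admissible control, a periodic schedule can contain no short step. To see this, activate $-\mathrm{Id}/\rho$ at every second occurrence of that step and the zero operator at all other times.

## 4. Random parameters

The obstruction in Remark 3.4(iv) disappears when the parameters are drawn independently of a fixed control. The reason is that $r_A(x)$ in Lemma 2.2(iii) does not depend on $\gamma$.

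**Theorem 4.1.** *Let $(\gamma_n)_{n\ge1}$ be independent and identically distributed, with values in a compact subset of $]\rho,+\infty[$. Then the following are equivalent:*

(i) $\mathsf E\big[\rho^2/(\gamma_1-\rho)^2\big]\le1$ *and* $\mathsf P(\gamma_1=2\rho)<1$.

(ii) *For every deterministic admissible problem in a separable Hilbert space and every $x_0$, the orbit of Algorithm 1.1 almost surely converges weakly to a point in $S$.*

(iii) *The same holds for admissible problems consisting of two polynomial operators on $\mathbb R^2$, activated alternately.*

*If the expectation in* (i) *exceeds $1$, there is a problem as in* (iii) *with $S=\{0\}$ for which every neighborhood of $0$ contains a point whose orbit is almost surely unbounded.*

*Proof.* (i)⇒(ii): Let $\mathcal F_n$ be generated by $\gamma_1,\dots,\gamma_n$. The variable $r_n=r_{A_{\mathrm i(n)}}(x_{n-1})$ is $\mathcal F_{n-1}$-measurable. For $z\in S$, Lemma 2.2(iii) gives
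$$\|x_n-z\|^2\le\|x_{n-1}-z\|^2-(1-t_n^{-2})r_n^2. \tag{4.1}$$
Hence $(\|x_n-z\|^2)$ is a nonnegative supermartingale and converges almost surely. Using a countable dense subset of $S$, as in [8], we find that almost surely $\|x_n-z\|$ converges for all $z\in S$.

By (i), there is $\tau>1$ such that $\pi_0=\mathsf P(t_1\ge\tau)>0$. Fix $\varepsilon>0$ and let $E_n=\{r_n\ge\varepsilon,\ t_n\ge\tau\}$. By (4.1) and the convergence just established, almost surely only finitely many $E_n$ occur. Lévy's conditional Borel–Cantelli lemma [17] then gives
$$\pi_0\sum_n1_{\{r_n\ge\varepsilon\}}=\sum_n\mathsf P(E_n\mid\mathcal F_{n-1})<+\infty\quad\text{almost surely}.$$
Thus $r_n\to0$ almost surely. By Lemma 2.2(iii) and the bounds on $\gamma_n$, also $a_n\to0$ and $x_n-x_{n-1}\to0$.

Fix an outcome with these properties, let $x_{n_k}\rightharpoonup x$, and let $i\in I$. Choose $m_k\in[n_k,n_k+M_i[$ with $\mathrm i(m_k)=i$. Then $x_{m_k}\rightharpoonup x$ and $a_{m_k}\in A_ix_{m_k}$, so $0\in A_ix$. Hence $x\in S$, and Opial's argument applies.

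(ii)⇒(iii): Clear.

(iii)⇒(i): If $\gamma_1=2\rho$ almost surely, two copies of $-\mathrm{Id}/\rho$ contradict (iii). It remains to prove the last assertion of the theorem. Assume that $\rho=1$ and $\mathsf E\,t_1^{-2}>1$. By continuity, there are $\beta>1$ and $\alpha\in\,]0,2[$ such that $v_n=1/(\beta\gamma_n-1)$ satisfies $\mathsf E\,v_1^\alpha>1$. Choose an integer $m\ge2$ with $\alpha m<2m-2$, set $c=2\sqrt{\beta(\beta-1)/m}$, and define
$$A_i(s,u)=\big(s^{2m-1},\,-\beta u+(-1)^ics^m\big),\qquad i\in\{0,1\}. \tag{4.2}$$
The only zero of each operator is the origin.

Let $\Delta$ denote differences between two points, and let $b$ be the second component of $A_i$. By Cauchy–Schwarz for integrals,
$$(\Delta s^m)^2\le\frac{m^2}{2m-1}\,\Delta s\,\Delta s^{2m-1}\le m\,\Delta s\,\Delta s^{2m-1}.$$
Since $\beta\Delta u=(-1)^ic\,\Delta s^m-\Delta b$, the left-hand side of (2.1) is at least
$$\Delta s\,\Delta s^{2m-1}+\frac{\beta-1}{\beta}(\Delta b)^2-\frac c\beta|\Delta s^m|\,|\Delta b|\ \ge\ \Delta s\,\Delta s^{2m-1}-\frac{c^2(\Delta s^m)^2}{4\beta(\beta-1)}\ \ge\ 0.$$
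The triangular map $\mathrm{Id}+2A_i$ is surjective, so $A_i$ is maximal $1$-cohypomonotone.

Let $\mathrm i(n)=n\bmod2$, write $x_n=(s_n,(-1)^nw_n)$, and take any $s_0>0$ and $w_0\ge0$. Then (1.1) becomes
$$s_{n-1}=s_n+\gamma_ns_n^{2m-1},\qquad w_n=v_n(w_{n-1}+\gamma_ncs_n^m). \tag{4.3}$$
Thus $w_n\ge0$, and $(s_n)$ is positive and decreasing. The mean value theorem gives $s_n^{2-2m}-s_{n-1}^{2-2m}\le(2m-2)\gamma_n$. So there is a deterministic $c'>0$ such that
$$(\forall n\ge1)\quad s_n^m\ge c'n^{-m/(2m-2)}. \tag{4.4}$$

Next, there exist an integer $\ell\ge1$ and $\kappa>1$ such that
$$\mathsf P(v_1\cdots v_\ell\ge\kappa)\ge\kappa^{-\alpha}. \tag{4.5}$$
Otherwise, with $\bar v>1$ an upper bound for $v_1$, integrating the tail would give $(\mathsf E\,v_1^\alpha)^\ell\le1+\alpha\ell\log\bar v$ for every $\ell$, which is impossible.

For $j\ge1$, set $N_j=j\ell\lceil j\kappa^{\alpha j}\rceil$ and split $\{1,\dots,N_j\}$ into consecutive blocks of length $j\ell$. By (4.5), the product of the $v_n$ over a given block is at least $\kappa^j$ with probability at least $\kappa^{-\alpha j}$. By independence, the probability that no block has this property is at most $\exp(-j)$. Almost surely, then, such a block exists for all large $j$, and (4.3)–(4.4) give
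$$\max_{n\le N_j}w_n\ge cc'\kappa^jN_j^{-m/(2m-2)}.$$
Since $N_j=O(j^2\kappa^{\alpha j})$ and $\alpha m<2m-2$, the right-hand side tends to $+\infty$. ∎

*Remark* 4.2.

(i) Suppose that $\gamma_n=3\rho/2$ with probability $f$ and $\gamma_n=3\rho$ otherwise. The scalar example of Remark 1.3 converges almost surely for $f<1/2$. The threshold for all admissible problems is $f\le1/5$.

(ii) With $\mu_n=1/(1-\rho/\gamma_n)$, condition (iv) of [7, Theorem 3.1] reads $\varepsilon\le\mu_n\le2-\varepsilon$, and our moment condition reads $\mathsf E[\mu_n(2-\mu_n)]\ge0$. Random relaxations subject to a condition of this form appear in Combettes and Madariaga [6]. Here the same variable $\gamma_n$ determines both the relaxation and the resolvent being relaxed, and Lemma 2.2(iii) handles that dependence. The rare large excursions in (4.3) are the mechanism behind Kesten's tail estimates for random affine recursions [13].

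(iii) Both convergence theorems localize by the argument of [7]. Let $z$ be a common zero, and suppose that each $A_i$ has the same graph within $B(z;\eta)\times B(0;2\eta/\rho)$ as a maximal $\rho$-cohypomonotone operator $\bar A_i$. If $x_{n-1}$ and $x_n$ lie in $B(z;\eta)$, then $\|a_n\|\le2\eta/\rho$, so (1.1) is the same for both families. An orbit of $(\bar A_i)$ that stays in this ball is therefore the only orbit of $(A_i)$ from $x_0$ that does so, and its weak limit is a common zero of $(A_i)$. In the setting of Theorem 3.1, (3.2) keeps the orbit in the ball when $x_0$ is close to $z$. Under Theorem 4.1(i), the maximal inequality for supermartingales keeps it there with probability at least $1-\|x_0-z\|^2/\eta^2$.

(iv) The necessity proof in Theorem 4.1 uses two operators. We do not know the exact condition on random parameters for a single nonlinear operator.
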